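# Online Active Learning with a Worst-Case Mistake Bound and Near-Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online active learners such as SOAL have hinge-loss mistake bounds on every sequence, but their analyses do not bound the number of labels requested. This paper gives a polynomial-time learner with both guarantees. On every sequence in the unit ball of $\mathbb R^d$, its expected number of mistakes exceeds the hinge loss of any comparator of norm at most $B$ by at most $6d\ln(8B)$. If the instances are centered and log-concave with unknown covariance, the same learner requests $O(d\ln^4(2dBT))$ labels in expectation over $T$ rounds, even when an adaptive adversary chooses every label. More generally, the coefficient of the hinge loss can be lowered to $\frac12+2\varepsilon$ with $\tilde O(d/\varepsilon^2)$ labels, and we prove that this number is optimal up to logarithmic factors. For other instance distributions we bound the labels through the disagreement coefficient.

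**Index Terms**—Online learning, active learning, mistake bounds, label complexity.

## 1 Introduction

An online active learner predicts the label of each incoming instance and then decides whether to pay for the true label. It is judged by its number of mistakes $M_T$ and its number of queries $Q_T$.

Cesa-Bianchi, Gentile and Zaniboni [2] showed that randomized margin-based queries are compatible with worst-case mistake bounds. Hao et al. [1] added a variance correction to the margin and obtained SOAL. Their main theorem states that, for every sequence and every $u$,

$$\mathbb E M_T\le \mathbb E\sum_{t=1}^T Z_t\ell_t(u)+\frac{D_u+(1-\delta)^2\|u\|^2}{\eta\delta}\operatorname{Tr}(\Sigma_{T+1}^{-1})+\text{further run-dependent terms}.\tag{1}$$

Here $\ell_t$ is the hinge loss, $Z_t$ indicates a query, $\eta$ and $\delta$ are parameters, and $\Sigma_{T+1}$ is the final confidence matrix. The quantity $D_u\ge\|u\|^2$ is the largest squared distance from $u$ to an iterate.

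This result has two limitations. First, the additive term is polynomial in $\|u\|$ and depends on the trajectory. Second, it gives no bound on $Q_T$, so the saving of labels is supported only by experiments. The second limitation is the harder one. A learner that has almost stopped querying must still notice any comparator that begins to outperform it.

We address both with Posterior-tail Online Active Learning (POAL). It keeps a distribution over classifiers and lets the query probability decrease with the logarithm of the inverse mass that dissents from its prediction. Our contributions are as follows.

- On every sequence, POAL has a mistake bound whose additive term is independent of the horizon and logarithmic in the norm (Theorem 1).
- On log-concave instances with arbitrary labels, it uses $\tilde O(d/\varepsilon^2)$ queries (Theorem 2). A bound for general distributions is given in Theorem 3.
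- Every learner with this mistake guarantee needs $\tilde\Omega(d/\varepsilon^2)$ queries on such instances (Theorem 4).

POAL is a different algorithm from SOAL. It randomizes some predictions, takes $B$ and $T$ as inputs, and needs polynomial time per round instead of $O(d^2)$. It also charges the comparator on all rounds, whereas (1) charges only queried rounds. Proposition 1 shows that this last change is unavoidable.

## 2 Related Work

### 2.1 Online Learning

The bounds for the second-order Perceptron [3] and its selective version [2] are polynomial in the comparator norm. When all labels are available, exponential weights give logarithmic dependence on the norm, in polynomial time for the hinge loss [4]; see also [5]. Randomized prediction is known to give horizon-independent regret against surrogate losses [6]. Our potential argument is the standard one for exponential weights with a decreasing learning rate [7]. We claim no novelty for the fully supervised rate. The contribution is to keep it with so few labels.

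### 2.2 Active Learning

Query by Committee [8] and margin-based methods [9], [10] obtain exponential label savings on well-spread data. Localization tolerates adversarial noise under log-concave distributions [11], with $\tilde O(d)$ labels [12]. These results concern a final classifier trained on i.i.d. labeled pairs. Their zero-one benchmark is not comparable to ours, and they give no guarantee once the distributional assumption fails. Our Lemma 6 adapts the induction of [9], [10].

Importance-weighted active learning is developed in [13], [14], and the disagreement coefficient is surveyed in [15]. Corrupted labels on i.i.d. instances are studied in [16], where the label bound grows with the amount of corruption.

### 2.3 Online Active Learning

Label bounds for adversarial instances are known under a model for the conditional mean of the label [17], [18], [19]. For i.i.d. data they are known under Tsybakov noise [20]. Uniform label sampling [21] needs no model, but its regret grows with the ratio of rounds to labels.

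The closest work is by Castro, Hellström and van Erven [22]. For finitely many experts, they query just often enough to preserve the potential inequality of exponential weights, and we borrow this principle. They retain worst-case regret and use roughly $\sqrt T$ labels when one expert is strictly best in expectation. Our label bounds are polylogarithmic in $T$ and assume nothing about the labels. To our knowledge, no earlier linear learner combines such a bound with a worst-case hinge-loss guarantee like Theorem 1.

## 3 Posterior-tail Online Active Learning (POAL)

### 3.1 Problem Formulation

On round $t=1,\dots,T$, the environment chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, and then a hidden label $y_t\in\{-1,+1\}$. Both may depend on the entire history of earlier rounds. The learner sees $x_t$, predicts $\hat y_t$, and draws $Z_t\sim\mathrm{Bernoulli}(q_t)$ with fresh randomness. It sees $y_t$ only if $Z_t=1$. We write

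$$M_T=\sum_t\mathbb 1\{\hat y_t\ne y_t\},\qquad Q_T=\sum_t Z_t,\qquad \ell_t(u)=[1-y_tu^\top x_t]_+,\qquad L_T(u)=\sum_t\ell_t(u).$$

The inputs are $T$, a norm bound $B\ge1$, and $\varepsilon\in(0,1/4]$. Set

$$K=d\ln\frac{2B}{\varepsilon},\qquad \Lambda=\ln\frac{4dBT}{\varepsilon},\qquad J=C_0d\Lambda^2,$$

where $C_0\ge1$ is an absolute constant fixed in Lemma 6. Note that $2d\le K\le d\Lambda$. We use the convention $\operatorname{sign}(0)=1$.

### 3.2 POAL Algorithm

#### 3.2.1 How to Update

Let $\pi_0$ be the uniform distribution on $U=\{u:\|u\|\le2B\}$. The learner maintains the convex function

$$F_t(u)=\sum_{s\le t}\frac{Z_s}{q_s}f_s(u),\qquad f_s=\ell_s/2 .$$

Before round $t$, it deterministically computes a nonzero vector $w_t$ with

$$\|w_t\|\le B,\qquad F_{t-1}(w_t)\le\min_{\|u\|\le B}F_{t-1}(u)+1.\tag{2}$$

Its loss level, learning rate and posterior are

$$\Gamma_t=\frac K{\varepsilon^2}+\max_{s\le t}F_{s-1}(w_s),\qquad \eta_t=\frac{K}{\varepsilon\Gamma_t},\qquad d\pi_t\propto e^{-\eta_tF_{t-1}}\,d\pi_0.\tag{3}$$

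The rates $\eta_t$ are nonincreasing and at most $\varepsilon$.

#### 3.2.2 When to Query

The query rule uses two quantities. The first is the posterior mass that fails to support the tentative label $\sigma_t=\operatorname{sign}(w_t^\top x_t)$:

$$\rho_t=\pi_t\{u:\sigma_tu^\top x_t<1-\varepsilon\}>0 .$$

An importance weight of order $\ln(1/\rho_t)/\eta_t$ turns out to be harmless even if $\sigma_t$ is wrong. This protects the mistake bound.

The second is the rank of the current margin among all instances seen so far:

$$n_t=\#\{s\le t:|w_t^\top x_s|\le|w_t^\top x_t|\}.$$

Querying at rate $J/n_t$ collects labels at every scale of the margin. On well-spread instances this concentrates the posterior, which in turn makes $\rho_t$ small.

**Algorithm 1** (POAL). For $t=1,\dots,T$:

1. Compute $w_t,\eta_t,\pi_t$ by (2) and (3), and receive $x_t$.
2. Compute any $\tilde\rho_t\in[\rho_t,2\rho_t]$.
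3. If $\ln(\varepsilon/(2\tilde\rho_t))\ge1$, call the round *confident*, set $\lambda_t=\ln(\varepsilon/(2\tilde\rho_t))$, and predict $\sigma_t$.
4. Otherwise set $\lambda_t=\varepsilon$, draw $u\sim\pi_t$, and predict $+1$ with probability $(1+\operatorname{clip}_{[-1,1]}(u^\top x_t))/2$.
5. Query with probability
$$q_t=\max\Big\{\frac{\eta_t}{\lambda_t},\ \min\Big\{1,\frac J{n_t}\Big\}\Big\}\in[1/T,1],\tag{4}$$
and update $F_t$.

**Remark (running time).** Condition (2) is an approximate convex minimization. For steps 2 and 4 we use the following consequence of [23]. Suppose $G$ is convex and $L$-Lipschitz, with $L\ge 1$, on a convex body lying between the centered balls of radii $1/2$ and $2B$. Then one can estimate $\int e^{-G}$ within any fixed factor greater than one, with failure probability $\beta$. One can also sample from the corresponding density within total variation $\beta$. Both tasks take $\mathrm{poly}(d,\log(BL/\beta))$ evaluations, membership tests and arithmetic operations.

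The numerator and denominator of $\rho_t$ have this form with $L=T^2$. A round therefore costs $\mathrm{poly}(d,T,\log B)$ operations. With $\beta=1/(3T^2)$, the implementation can be coupled to agree with Algorithm 1 except with probability $1/T$. This adds at most one to each upper bound below.

### 3.3 Theoretical Analysis

**Theorem 1.** *For every environment and every fixed $u$ with $\|u\|\le B$, POAL satisfies*

$$\mathbb E M_T\le\Big(\frac12+2\varepsilon\Big)\mathbb E L_T(u)+\frac{3d}{2\varepsilon}\ln\frac{2B}\varepsilon .$$

*In particular, $\varepsilon=1/4$ gives $\mathbb E M_T\le\mathbb E L_T(u)+6d\ln(8B)$.*

**Theorem 2.** *Suppose there is a positive definite matrix $\Sigma$, unknown to the learner, such that each $x_t$, conditionally on the history, is log-concave with mean zero and covariance $\Sigma$. Then, however the labels are chosen,*

$$\mathbb E Q_T\le \frac{C\,d}{\varepsilon^2}\ln^4\frac{4dBT}{\varepsilon},$$

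*where $C$ is an absolute constant.*

**Remark.** First, the additive term of Theorem 1 contains neither $D_u$ nor a trace that grows with the number of updates. Its dependence on the norm is exponentially smaller than in (1). It is not dimension-free, so bounds such as those of [1], [2] can be smaller when $B^2$ is small relative to $d$.

Second, Theorem 2 requires no margin, noise rate or gap, and its bound does not grow with the comparator's loss. The instance distribution may change adaptively as long as its mean and covariance stay fixed.

Third, the learner never tests the hypothesis of Theorem 2. If the hypothesis fails, POAL may request more labels, but Theorem 1 still holds.

## 4 General Distributions and Lower Bounds

Let $P$ be a distribution on the unit ball. For an affine halfspace classifier $h$, let $\mathrm{DIS}(h,r)$ be the set of points at which $h$ differs from some affine halfspace classifier $h'$ with $P(h\ne h')\le r$. The disagreement coefficient is

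$$\theta=\max\Big\{1,\ \sup_h\sup_{r\ge1/T}P(\mathrm{DIS}(h,r))/r\Big\}.$$

**Theorem 3.** *If each $x_t$ is drawn from $P$ independently of the history, then, however the labels are chosen, POAL satisfies $\mathbb E Q_T\le C\theta d^2\Lambda^4/\varepsilon^3$ for an absolute constant $C$.*

We do not claim that Theorem 3 is tight. The next result shows that Theorem 2 is tight up to logarithms. POAL meets its hypothesis once $T\ge3K/(2\varepsilon^2)$.

**Theorem 4.** *Let $B\ge32\sqrt d$ and $\varepsilon\in(0,1/4]$. Suppose a learner satisfies $\mathbb E M_T\le(\frac12+2\varepsilon)L_T(u)+\varepsilon T$ for every fixed sequence and every $\|u\|\le B$. Then, on some i.i.d. source whose instances are uniform on the unit ball,*

$$\mathbb E Q_T\ge\frac{c\,d}{\varepsilon^2\ln^4(e/\varepsilon)},$$

*where $c>0$ is an absolute constant.*

Finally, a small additive term and few queries cannot coexist with the queried-only loss in (1).

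**Proposition 1.** *Let $1\le m\le T/4$. Suppose a learner satisfies $\mathbb E M_T\le\mathbb E\sum_tZ_t\ell_t(u)+m$ for every fixed sequence and every $\|u\|\le1$. Then $\mathbb E Q_T\ge T/(12m)$ on the constant sequence $(x_t,y_t)=(e_1,+1)$.*

## 5 Conclusion

A worst-case hinge-loss mistake bound can be kept while querying $\tilde O(d)$ labels on log-concave instances, with no assumption on the labels. The dependence on $d$ and $\varepsilon$ is optimal up to logarithms. This study is theoretical, and we have not optimized the logarithmic factors or run experiments. It remains open whether both guarantees can be obtained at SOAL's cost of $O(d^2)$ per round.

## Appendix A: Proof of Theorem 1

Let $a_t$ be the probability of a mistake on round $t$, conditional on the history, $x_t$, $y_t$ and $\tilde\rho_t$.

**Lemma 1.** *For $0<\lambda\le\lambda_t$, we have $\mathbb E_{\pi_t}e^{-\lambda f_t}\le e^{-(1-\varepsilon)\lambda a_t}$.*

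*Proof.* By concavity of $v\mapsto v^{\lambda/\lambda_t}$, it suffices to treat $\lambda=\lambda_t$.

If the round is not confident, then $a_t=\mathbb E_{\pi_t}\min\{f_t,1\}$. Hence

$$\mathbb E_{\pi_t}e^{-\varepsilon f_t}\le1-(1-e^{-\varepsilon})a_t\le e^{-(1-\varepsilon)\varepsilon a_t}.$$

If the round is confident and $y_t=\sigma_t$, then $a_t=0$, and the claim follows from $f_t\ge0$.

In the remaining case $a_t=1$, and $f_t\ge1-\varepsilon/2$ outside a set of mass $\rho_t\le\frac\varepsilon2e^{-\lambda_t}$. Since $\lambda_t\ge1$,

$$\mathbb E_{\pi_t}e^{-\lambda_tf_t}\le(1+\varepsilon/2)\,e^{-(1-\varepsilon/2)\lambda_t}\le e^{-(1-\varepsilon)\lambda_t}.\qquad\square$$

Define the potential $\Phi_t(\eta)=-\eta^{-1}\ln\mathbb E_{\pi_0}e^{-\eta F_t}$.

**Lemma 2.** *If $\|u\|\le B$, then $\Phi_t(\eta)\le(1+\varepsilon)F_t(u)+K/\eta$. Consequently,*

$$\mathbb E_{\pi_t}\exp\big(\eta_t(F_{t-1}-2\Gamma_t)\big)\le1.\tag{5}$$

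*Proof.* The ball of radius $\varepsilon$ around $(1+\varepsilon)u$ lies in $U$ and has prior mass $e^{-K}$. Every $v$ in it satisfies $1-y_sv^\top x_s\le(1+\varepsilon)(1-y_su^\top x_s)$ for all $s$. Thus $F_t(v)\le(1+\varepsilon)F_t(u)$, which proves the first claim.

Taking $u=w_t$ gives $\Phi_{t-1}(\eta_t)\le(1+2\varepsilon)\Gamma_t\le2\Gamma_t$. Since $\mathbb E_{\pi_t}e^{\eta_tF_{t-1}}=e^{\eta_t\Phi_{t-1}(\eta_t)}$, inequality (5) follows. $\square$

*Proof of Theorem 1.* By (4), $\eta_t/q_t\le\lambda_t$. Lemma 1 therefore gives

$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\mathbb E_{\pi_t}e^{-\eta_tZ_tf_t/q_t}\ge(1-\varepsilon)\frac{Z_ta_t}{q_t}.$$

By the power-mean inequality, $\Phi_t(\eta)$ is nonincreasing in $\eta$, so $\Phi_t(\eta_{t+1})\ge\Phi_t(\eta_t)$. Also $\Phi_0=0$, and (2) implies $\Gamma_T\le K/\varepsilon^2+F_T(u)+1$. Summing over $t$ and applying Lemma 2, we obtain

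$$(1-\varepsilon)\sum_t\frac{Z_ta_t}{q_t}\le(1+\varepsilon)F_T(u)+\varepsilon\Gamma_T\le(1+2\varepsilon)F_T(u)+\frac K\varepsilon+\varepsilon .$$

The sum on the left has expectation $\mathbb E M_T$, and $\mathbb E F_T(u)=\mathbb E L_T(u)/2$. For $\varepsilon\le1/4$ and $K\ge2$,

$$\frac{1+2\varepsilon}{2(1-\varepsilon)}\le\frac12+2\varepsilon,\qquad \frac{K/\varepsilon+\varepsilon}{1-\varepsilon}\le\frac{3K}{2\varepsilon}.$$

This proves the theorem. $\square$

## Appendix B: Proof of Theorem 2

Below, $c\in(0,1]$ and $C\ge1$ denote absolute constants that may change from line to line. They do not depend on $C_0$ until it has been fixed in Lemma 6.

Let $X_s\in[0,1]$ be adapted random variables with conditional means $m_s$. With probability at least $1-2e^{-k}$, simultaneously for all $t$,

$$\tfrac12\sum_{s\le t}m_s-k\le\sum_{s\le t}X_s\le2\sum_{s\le t}m_s+k.\tag{6}$$

This is Ville's inequality for the supermartingales $\exp\sum(m_s/2-X_s)$ and $\exp\sum(X_s-2m_s)$.

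The next two lemmas need no assumption on the instance distribution.

**Lemma 3.** *With probability at least $1-1/T$, for all $t\le T$, $u\in U$, $\tau\in\{\varepsilon,1/2\}$ and $W\ge1$,*

$$\#\{s\le t:\ y_su^\top x_s\le1-\tau,\ 1/q_s\le W\}\le C\big(F_t(u)/\tau+Wd\Lambda\big).\tag{7}$$

*Proof.* Take an $\varepsilon/4$-net of $U$ with at most $(1+16B/\varepsilon)^d$ points. Since $1/q_s\le T$, it suffices to consider powers of two $W\le2T$. For a net point $u'$, put

$$I_s=\mathbb 1\{y_su'^\top x_s\le1-3\tau/4,\ 1/q_s\le W\}.$$

The variable $X_s=Z_sI_s/(q_sW)$ lies in $[0,1]$. Given everything that precedes the draw of $Z_s$, its mean is $I_s/W$. By (6) with $k=Cd\Lambda$ and a union bound,

$$\sum_{s\le t}I_s\le2\sum_{s\le t}Z_sI_s/q_s+2Wk$$

for all $u',\tau,W,t$. Now let $u'$ be the net point nearest to $u$. Every round counted in (7) has $I_s=1$, and $I_s=1$ implies $f_s(u)\ge\tau/4$. The right side is therefore at most $8F_t(u)/\tau+2Wk$. $\square$

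**Lemma 4.** *Let $V\ge0$ satisfy $\Pr(V\le v)\le2v$ for all $v>0$.*

*(a) If $\alpha\ge1/T$, then $\mathbb E\min\{1,\alpha/V\}\le3\alpha\Lambda$.*

*(b) If $t\le T$, $n\ge1$ and $n\ge ctV-Cd\Lambda$, then $\mathbb E\min\{1,J/n\}=O(J\Lambda/t)$.*

*Proof.* The expectation in (a) is at most $\int_0^1\min\{1,2\alpha/s\}\,ds\le1/T+2\alpha\ln T$. For (b), the inequality $J\ge d\Lambda$ gives

$$\min\{1,J/n\}\le\frac{(C+1)J}{n+Cd\Lambda}\le\frac{(C+1)J}{ctV},$$

and (a) applies. $\square$

Now let $z_t=\Sigma^{-1/2}x_t$. We use three known facts about an isotropic log-concave vector $z$. For unit vectors $a,b$ and $g\ge0$,

$$c\min\{g,1\}\le\Pr(|a^\top z|\le g)\le2g,\qquad \Pr(|a^\top z|>g)\le e^{1-g},\tag{8}$$

$$\Pr\big((a^\top z)(b^\top z)\le0\big)\ge c\|a-b\|.\tag{9}$$

See [24, Section 5] for (8) and [10] for (9).

For $u\in U$, define

$$\nu(u)=\|\Sigma^{1/2}u\|,\qquad \bar u=\Sigma^{1/2}u/\nu(u),\qquad \kappa(u)=\min\{1,1/\nu(u)\}.$$

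For $u=0$, let $\bar u$ be any unit vector and let $\kappa(u)=1$. In all cases $u^\top x_t=\nu(u)\,\bar u^\top z_t$. Put $D=3\sqrt d\,\Lambda$.

**Lemma 5.** *With probability at least $1-2/T$, the following hold for all $t\le T$, all unit vectors $a,b$ and all $g\ge0$:*

$$ct\min\{g,1\}-Cd\Lambda\le\#\{s\le t:|a^\top z_s|\le g\}\le C(tg+d\Lambda),\tag{10}$$

$$\#\{s\le t:(a^\top z_s)(b^\top z_s)\le0\}\ge ct\|a-b\|-Cd\Lambda,\tag{11}$$

$$\#\{s\le t:|(a-\bar w_s)^\top z_s|>2\Lambda\|a-\bar w_s\|+1/T\}\le Cd\Lambda.\tag{12}$$

*Proof.* Applying (8) to each coordinate shows that $\|z_s\|>D$ has conditional probability at most $de^{1-3\Lambda}\le T^{-2}$. Thus all $\|z_s\|\le D$ except with probability $1/T$.

Take a $\zeta$-net of the unit sphere with $\zeta=1/(T(D+2\Lambda))$. It can be chosen to have at most $e^{Cd\Lambda}$ points. For net points $a',b'$ and $0\le j\le3T$, apply (6) with $k=Cd\Lambda$ to the indicators of the events

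$$|a'^\top z_s|\le j/T,\qquad (a'^\top z_s)(b'^\top z_s)\le0,\qquad |(a'-\bar w_s)^\top z_s|>2\Lambda\|a'-\bar w_s\|.$$

The total failure probability is at most $1/T$. The conditional probabilities of the first two events are controlled by (8) and (9). That of the third is at most $e^{1-2\Lambda}\le1/T$, because $w_s$ is determined before $z_s$.

Replacing $a$ by its nearest net point $a'$ changes $a^\top z_s$ by at most $1/T$. Rounding $g$ then proves (10) for $g\le1$, and the case $g>1$ follows from the case $g=1$ and the trivial upper bound $t$.

A round on which $a'$ and $b'$ disagree is counted in (11) unless $|a'^\top z_s|\le1/T$ or $|b'^\top z_s|\le1/T$. By (10), there are at most $Cd\Lambda$ such exceptions. This proves (11).

Finally, by the choice of $\zeta$, every round counted in (12) satisfies the third event for $a'$. $\square$

Let $\mathcal E_t$ be the event that (7) and (10)–(12) hold at all times up to $t$. It is determined by the first $t$ rounds, and $\Pr(\mathcal E_t^c)\le3/T$. Define

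$$\Delta_t(u)=\|\bar u-\bar w_t\|+\kappa(u).$$

The key lemma says that a classifier with small estimated loss has large scale and points nearly along $w_t$, whatever the labels are.

**Lemma 6.** *There are absolute constants $C_0,C_1\ge1$ such that, on $\mathcal E_{t-1}$, every $u\in U$ satisfies*

$$t\,\Delta_t(u)\le C_1\big(F_{t-1}(u)+\Gamma_t+d\Lambda\big).$$

*Proof.* We use strong induction on $t$. In this proof, $c$ and $C$ depend on neither $C_0$ nor $C_1$. Fix $u$ and let $H=F_{t-1}(u)+\Gamma_t+d\Lambda$. Both $F_s$ and $\Gamma_s$ are nondecreasing in $s$, and $F_{t-1}(w_t)\le\Gamma_t$. The induction hypothesis therefore gives

$$\Delta_s(v)\le2C_1H/s\qquad\text{for all }s<t\text{ and }v\in\{u,w_t\}.\tag{13}$$

Let $S$ consist of the rounds $s<t$ for which

$$(\bar u^\top z_s)(\bar w_t^\top z_s)\le0\qquad\text{or}\qquad|\bar u^\top z_s|\le\kappa(u)/2,$$

after removing those counted in (12) for $a=\bar u$ or $a=\bar w_t$. By (10)–(12),

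$$|S|\ge c(t-1)\Delta_t(u)-Cd\Lambda.\tag{14}$$

We first show that the rounds in $S$ had small importance weights. In the first case of the definition, there is $v\in\{u,w_t\}$ with $(\bar v^\top z_s)(\bar w_s^\top z_s)\le0$. Hence $|\bar w_s^\top z_s|\le|(\bar v-\bar w_s)^\top z_s|$. In the second case, $|\bar w_s^\top z_s|\le|(\bar u-\bar w_s)^\top z_s|+\kappa(u)/2$. Since $s$ was not removed, in both cases (13) yields

$$|\bar w_s^\top z_s|\le4C_1\Lambda H/s+1/T.$$

The upper bound in (10), at time $s$ with $a=\bar w_s$, gives $n_s\le CC_1\Lambda H$. By (4),

$$1/q_s\le W:=1+CC_1\Lambda H/J\qquad(s\in S).$$

Next, for each $s\in S$ and either value of $y_s$, some $v\in\{u,w_t\}$ has $y_sv^\top x_s\le1/2$. Applying (7) to both vectors with $\tau=1/2$, and recalling that $J=C_0d\Lambda^2$, we get

$$|S|\le C(H+Wd\Lambda)\le CH(1+C_1/C_0).$$

Combining this with (14) and $\Delta_t(u)\le3$ gives $t\Delta_t(u)\le C_2H(1+C_1/C_0)$. Here $C_2\ge1$ is absolute and independent of $C_0$ and $C_1$. The argument includes $t=1$, when $S$ is empty. The choice $C_0=C_1=2C_2$ closes the induction. $\square$

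*Proof of Theorem 2.* Fix a history in $\mathcal E_{t-1}$. All expectations below are conditional on it. Write $z=z_t$ and $g=|\bar w_t^\top z|$. We bound the two terms of (4) separately.

*The rank term.* By (10), $n_t\ge ct\min\{g,1\}-Cd\Lambda$. By (8), Lemma 4(b) applies with $V=\min\{g,1\}$, so

$$\mathbb E\min\{1,J/n_t\}\le Cd\Lambda^3/t.\tag{15}$$

*The tail term.* Put $r=C_1(\Gamma_t+d\Lambda)/t\ge1/T$ and $h(u)=F_{t-1}(u)/\Gamma_t$. Lemma 6 gives $\Delta_t(u)\le r(1+h(u))$. Since $\eta_t\Gamma_t=K/\varepsilon\ge d$, inequality (5) implies

$$\mathbb E_{\pi_t}e^{d[h-2]_+}\le2.\tag{16}$$

For each $u$ there is a unit vector $e_u$, not depending on $z$, such that

$$\sigma_tu^\top x_t<1\quad\Longrightarrow\quad g\le\Delta_t(u)\,(1+|e_u^\top z|).$$

Indeed, if $\nu(u)\ge1$, take $e_u$ parallel to $\bar w_t-\bar u$ and use $g=\sigma_t(\bar w_t-\bar u)^\top z+\sigma_t\bar u^\top z$. If $\nu(u)<1$, then $\Delta_t(u)\ge1$, and $e_u=\bar w_t$ works.

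Suppose that $u$ is counted in $\rho_t$ and that $\|z\|\le D$. Using $1+h\le3+[h-2]_+$ and $1+D\le4d\Lambda$, we obtain

$$\frac g{6\Lambda r}\le\frac{1+|e_u^\top z|}2+d\,[h(u)-2]_+.$$

The posterior $\pi_t$ does not depend on $z$. We may therefore exponentiate, integrate over $z$ using (8), and then integrate over $u$ using (16). This gives

$$\mathbb E\big[\rho_t\,e^{g/(6\Lambda r)}\,\mathbb 1\{\|z\|\le D\}\big]\le C.$$

By Markov's inequality, $\rho_t\le Te^{-g/(6\Lambda r)}$ outside an event of probability $C/T$. If this bound holds and $g\ge12\Lambda^2r$, then

$$\ln\frac\varepsilon{2\tilde\rho_t}\ge\frac g{6\Lambda r}-\ln\frac{4T}\varepsilon\ge\frac g{12\Lambda r}\ge1.$$

In that case the round is confident and $\lambda_t\ge g/(12\Lambda r)$. In every case $\lambda_t\ge\varepsilon$. By (8) and Lemma 4(a),

$$\mathbb E\frac1{\lambda_t}\le\frac1\varepsilon\Big(\frac CT+24\Lambda^2r\Big)+\mathbb E\min\Big\{1,\frac{12\Lambda r}g\Big\}\le\frac{C\Lambda^2r}\varepsilon .$$

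Since $K\le d\Lambda$ and $K\le\Gamma_t$,

$$\mathbb E\frac{\eta_t}{\lambda_t}\le\frac{C\Lambda^2}{\varepsilon^2t}\cdot\frac{K(\Gamma_t+d\Lambda)}{\Gamma_t}\le\frac{Cd\Lambda^3}{\varepsilon^2t}.\tag{17}$$

Now sum (15) and (17) over $t$. The histories outside $\mathcal E_{t-1}$ contribute at most three expected queries in total. $\square$

## Appendix C: Proof of Theorem 3

Slabs $\{x:|a^\top x|\le g\}$ and disagreement sets of pairs of affine halfspaces form a class of VC dimension $O(d)$. By the relative VC inequality [25, Section 5.1], with probability at least $1-1/T$, every such set $A$ and every $t\le T$ satisfy

$$tP(A)\le2\,\#\{s\le t:x_s\in A\}+Cd\Lambda.\tag{18}$$

Condition on a history for which (7) and (18) hold up to time $t-1$. The other histories contribute at most two expected queries in total.

*The rank term.* Let $V=P\{x:|w_t^\top x|\le|w_t^\top x_t|\}$. Then $\Pr(V\le v)\le v$, and (18) gives $n_t\ge tV/2-Cd\Lambda$. Lemma 4(b) again yields (15).

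*The tail term.* Let $h_0(x)=\operatorname{sign}(w_t^\top x)$. For $H\ge\Gamma_t$, define

$$A(H)=\{x:\ h_0(x)\,u^\top x<1-\varepsilon\ \text{ for some }u\in U\text{ with }F_{t-1}(u)\le H\}.$$

We claim that

$$P(A(H))\le C\theta Hd\Lambda^2/(\varepsilon t).\tag{19}$$

Fix $u\in U$ with $F_{t-1}(u)\le H$, and fix $b\in\{-1,+1\}$. Let $h_{u,b}(x)=b$ if $bu^\top x\ge1-\varepsilon$, and let $h_{u,b}(x)=-b$ otherwise. Consider a round $s<t$ with $h_{u,b}(x_s)\ne h_0(x_s)$. For either sign $y$, one of these two classifiers differs from $y$. Therefore

$$y\,v^\top x_s<1-\varepsilon\quad\text{for some }v\in\{u,w_t\}.\tag{20}$$

First take $y=\sigma_s$. With the resulting $v$ and $\zeta=1/(2BT^2)$, consider the set

$$(1-\zeta)v+\zeta\{v'\in U:\sigma_sv'^\top x_s\le0\}.$$

It has prior mass at least $\zeta^d/2$, and all its points are counted in $\rho_s$. Since $F_{s-1}$ is convex and at most $2BT^2$ on $U$, it is at most $H+1$ on this set. The normalizing constant of $\pi_s$ is at most one, so

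$$\ln(1/\rho_s)\le\eta_s(H+1)+Cd\Lambda.$$

We have $\lambda_s\le\max\{\varepsilon,\ln(1/\rho_s)\}$ and $d/\eta_s\le\Gamma_s\le H$. It follows that $1/q_s\le\lambda_s/\eta_s\le C\Lambda H$.

Next take $y=y_s$ in (20). By (7) with $\tau=\varepsilon$, the two classifiers disagree on at most $CHd\Lambda^2/\varepsilon$ past rounds. By (18), $P(h_{u,b}\ne h_0)\le r$, where $r=CHd\Lambda^2/(\varepsilon t)\ge 1/T$. Every $x\in A(H)$ satisfies $h_{u,b}(x)\ne h_0(x)$ for some such $u$ and $b=h_0(x)$. Thus $A(H)\subseteq\mathrm{DIS}(h_0,r)$, which proves (19).

Suppose now that $H\ge8\Gamma_t$ and $x_t\notin A(H)$. By (5),

$$\rho_t\le\pi_t(F_{t-1}>H)\le e^{-\eta_t(H-2\Gamma_t)}.$$

Since $\eta_t\Gamma_t=K/\varepsilon\ge\ln(4/\varepsilon)$, the round is confident and $\lambda_t\ge\eta_t(H-3\Gamma_t)\ge\eta_tH/2$.

Apply this with $H_j=2^{j+3}\Gamma_t$ for $0\le j\le j_*=\lceil\log_2T\rceil$. Using (19),

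$$\mathbb E\frac{\eta_t}{\lambda_t}\le\frac{\eta_t}\varepsilon P(A(H_0))+\sum_{j<j_*}\frac{2P(A(H_{j+1}))}{H_j}+\frac1T\le\frac{C\theta d\Lambda^2}{\varepsilon t}\Big(\frac K{\varepsilon^2}+\Lambda\Big).$$

Summing this bound and (15) over $t$ proves the theorem. $\square$

## Appendix D: Proofs of the Lower Bounds

*Proof of Theorem 4.* Draw $b$ uniformly from the unit sphere. Given $b$, draw i.i.d. examples with $x$ uniform on the unit ball and $\mathbb E[y\mid x]=\alpha\operatorname{sign}(b^\top x)$. Here

$$\alpha=\min\{1,\ 126\,\varepsilon\ln(e/\varepsilon)\}.$$

The vector $\sqrt{d+2}\,x$ is isotropic and log-concave. By (8), the variable $\xi=\sqrt d\,b^\top x$ satisfies

$$\Pr(|\xi|\le g)\le2\sqrt3\,g,\qquad \Pr(|\xi|>g)\le e^{1-g},\qquad \mathbb E|\xi|\ge1/14.$$

*The learner must beat random guessing.* If $\alpha<1$, take $u=s\sqrt d\,b$ with $s=1/\ln(e/\varepsilon)$. Then

$$\mathbb E\ell_t(u)\le1-\alpha s\,\mathbb E|\xi|+\mathbb E[s|\xi|-1]_+\le1-9\varepsilon+se^{1-1/s}\le1-8\varepsilon.$$

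The hypothesis gives $\mathbb E M_T\le(1/2-\varepsilon)T$.

If $\alpha=1$, take $u=32\sqrt d\,b$. Then $\mathbb E\ell_t(u)\le\Pr(|\xi|\le1/32)\le1/8$, and so $\mathbb E M_T\le3T/8$. In both cases,

$$\mathbb E M_T\le(1-\varepsilon)T/2.\tag{21}$$

*This requires many labels.* Let $\bar Q$ be the expected number of queries, averaged over $b$. Let $\mathbb P$ be the joint law of $b$ and the learner's view, including its random seed. Let $\mathbb P_0$ be the corresponding law when the labels are fair coins. Each query contributes at most $\alpha^2$ to the relative entropy, so the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\alpha^2\bar Q$.

The seed and the view before round $t$ determine a prediction rule $\phi_t$ with values in $\{-1,+1\}$. Set

$$G_t(b)=\mathbb E_x[\phi_t(x)\operatorname{sign}(b^\top x)].$$

The probability of a mistake on round $t$ is $(1-\alpha\,\mathbb E G_t(b))/2$. The function $G_t$ is odd. It is also 1-Lipschitz, because the classifiers $b$ and $b'$ disagree with probability $\angle(b,b')/\pi\le\|b-b'\|/2$.

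Under $\mathbb P_0$, the vector $b$ is independent of $\phi_t$. Concentration of mean-zero 1-Lipschitz functions on the sphere [26, Section 5.1] gives $\mathbb E_0e^{\lambda G_t(b)}\le e^{C\lambda^2/d}$ for every $\lambda>0$. By the Donsker–Varadhan inequality,

$$\lambda\,\mathbb E G_t(b)\le\alpha^2\bar Q+C\lambda^2/d.$$

Optimizing over $\lambda$ gives $\mathbb E G_t(b)\le C\alpha\sqrt{\bar Q/d}$. Comparing with (21), we obtain $\varepsilon\le C\alpha^2\sqrt{\bar Q/d}$. Hence $\bar Q\ge cd\varepsilon^2/\alpha^4$, and some $b$ attains at least this average. $\square$

*Proof of Proposition 1.* Let $Q$ be the expected number of queries on the constant sequence. Flip each label independently with probability $p=2m/T\le1/2$. Any learner then makes at least $pT=2m$ mistakes in expectation.

With the learner's coins fixed, the noisy run agrees with the noiseless one until a flipped label is queried. This happens with probability at most $pQ$. Conditionally on it, the expected number of later flips is at most $2m$.

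The comparator $e_1$ has loss $2$ on flipped rounds and loss $0$ otherwise. The hypothesis therefore gives

$$2m\le2pQ(1+2m)+m\le6mpQ+m.$$

Thus $Q\ge1/(6p)=T/(12m)$. $\square$
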